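# When noisy perception saves the commons: an exact criterion for Bayesian eco-evolutionary games

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback between a game and its environment can drive a resource through ever deeper crashes, a fate known as the oscillating tragedy of the commons. We ask how well the players must perceive the resource for selection to stop this. An infinite, well-mixed population plays a two-action game whose payoffs depend on the true state of a logistic resource. Restraint is dominant when the resource is empty, exploitation is dominant when it is full, and there is one interior equilibrium level. Replicator dynamics acts on the rules that turn a private noisy percept into an action. For every smooth positive channel with a strictly monotone likelihood ratio, with finitely many percepts or a continuum, we find an explicit index $\Gamma$. If $\Gamma<0$, all interior trajectories eventually keep the resource above a positive floor. If $\Gamma>0$, every interior population that starts with a sufficiently full or sufficiently empty resource suffers crashes that are exponentially deep in time. The borderline $\Gamma=0$ is left open. The index is not monotone in information: in every such game in which blind players suffer the oscillating tragedy, added noise turns some channel with $\Gamma>0$ into one with $\Gamma<0$.

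## I. Introduction

Harvesters change the resource they live on, and the resource changes their incentives. Weitz et al. [1] modelled this by coupling a replicator equation to a logistic equation. They found that the tragedy of the commons (ToC) can occur even if restraint pays whenever the resource is scarce. The population responds late, overshoots, and approaches a heteroclinic cycle on which each crash is worse than the last. Planar systems of this kind have since been classified extensively [2,3]. Their players are blind, in the sense that an individual's action does not depend on the state of the resource.

Patra, Das Bairagya and Chakraborty [4] gave the players a noisy sensor and observed that the interaction becomes a Bayesian game. They found that noise, including erasure, can preserve the resource, and that the type of outcome depends on the channel only through its errors at the empty and full states. Their payoffs, however, are attached to the *perceived* state. Each type of player then has a dominant action, so the rule favoured by selection is fixed in advance. They also set aside continuous percepts and proposed non-identical channels for future study.

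If fitness depends on the *true* state, selection has to discover what a percept means from a history that the population itself produces. Whether information then saves the commons is a question about global dynamics, and related work does not answer it. Limited information can help in stochastic games with finitely many states [5,6]. Forecasting can damp environmental cycles [7], and payoff noise can stabilize the planar model [8]. Evolutionary dynamics with a continuum of types has been developed for a fixed distribution of types [9,10].

We answer the question for monotone channels and for two-action games with the dominance pattern of Ref. [4] and one interior equilibrium level. Apart from a borderline case, the sign of one number decides between an oscillating ToC and permanence of the resource (Theorem 1). The sign does not depend on the relative speed of ecology and evolution, on linkage disequilibrium, or on the channel at intermediate resource levels. We then show that a less informative channel, in the sense of Blackwell [11], can save a resource that a more informative one loses (Theorem 2).

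The proofs use fluid limits, a method borrowed from queueing theory [12]. They also use two familiar ideas: replicator dynamics behaves like best response on long time scales [13], and passage times near an attracting heteroclinic cycle grow geometrically [14]. The new ingredients are a return map on likelihood-ratio tests and a backward argument showing that this map controls every trajectory.

## II. Framework

### A. The Bayesian game

Players harvest at a low rate ($L$) or a high rate ($H$). At resource level $n\in[0,1]$ they meet in random pairs and receive payoffs from a matrix $\mathsf M(n)$ with Lipschitz entries. If a fraction $u$ plays $L$, the advantage of $L$ is

$$\Delta(n,u)=u\,[\mathsf M_{LL}-\mathsf M_{HL}](n)+(1-u)\,[\mathsf M_{LH}-\mathsf M_{HH}](n).$$

Let $\theta>0$ be the relative restoration rate of low harvesters, and put $u_*=1/(1+\theta)$. We assume throughout:

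**(G)** $\Delta(0,u)>0>\Delta(1,u)$ for all $u\in[0,1]$, and $\Delta(\cdot,u_*)$ has exactly one zero, $n_*$.

The second requirement is automatic when $\mathsf M$ is affine in $n$. Put

$$\rho=\frac{\Delta(0,1)\,\Delta(1,0)}{\Delta(0,0)\,\Delta(1,1)}.$$

The condition of Ref. [1] for the oscillating ToC among blind players is $\rho>1$.

A player's type is her percept $s$. It lies in a compact set $S\subset\mathbb R$ with at least two points, which is the support of a finite measure $\nu$ (counting measure if $S$ is finite). Given $n$, percepts are drawn independently from $P_n(ds)=q(s|n)\nu(ds)$. Our second standing assumption is a strict monotone likelihood ratio property [15]:

**(C)** $q>0$, both $q$ and $\partial_nq$ are continuous on $S\times[0,1]$, and $\partial_n\log q(s|n)$ is strictly increasing in $s$ for every $n$.

This holds for the truncated Gaussian channel $q\propto e^{-(s-n)^2/2\sigma^2}$ on $[0,1]$ and for its thresholded version in Ref. [4]. It also holds when the latter is partly erased, whether an erasure is replaced by a guess or kept as a third percept.

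### B. The evolutionary dynamics

Let $x(s)$ be the fraction of players who choose $L$ on perceiving $s$. Then $u=\int q(s|n)x(s)\,d\nu$. On the Wright manifold, where responses to different percepts are independent, the replicator equation is

$$\dot x(s)=q(s|n)\,x(s)[1-x(s)]\,\Delta(n,u).\tag{1}$$

Here we put $\lambda=\log[x/(1-x)]$ and call a population *interior* if $\lambda$ is bounded and measurable.

For finite $S$ we also allow linkage disequilibrium and randomized rules. A phenotype $\pi\in[0,1]^S$ plays $L$ with probability $\pi_s$ on percept $s$. Take finitely many phenotypes, including all pure ones, with frequencies $X_\pi$. Then $x(s)=\sum_\pi X_\pi\pi_s$ and

$$\dot X_\pi=X_\pi\,\Delta(n,u)\sum_s q(s|n)[\pi_s-x(s)].\tag{2}$$

Here *interior* means that all $X_\pi>0$. We put $\lambda(s,t)=\int_0^tq(s|n)\Delta\,dt'$, so that $X_\pi(t)\propto X_\pi(0)\exp\sum_s\pi_s\lambda(s,t)$.

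In both models there is a constant $W$ such that

$$\big|x(s)-\mathbf 1\{\lambda(s)>0\}\big|\le W/|\lambda(s)|.\tag{3}$$

For Eq. (1), take $W=1$. For Eq. (2), let $1/W$ be the least initial frequency of a pure phenotype. Comparison with the pure phenotype $v=\mathbf 1\{\lambda>0\}$ gives $X_\pi(t)\le WX_\pi(0)e^{-|\pi_s-v_s||\lambda(s)|}$. Multiplying by $|\pi_s-v_s|$ and summing over $\pi$ gives (3).

### C. The eco-evolutionary dynamics

As in Refs. [1,4], the resource obeys $\dot n=\epsilon n(1-n)[(1+\theta)u-1]$, with $0<n(0)<1$. Put $z=\log[n/(1-n)]$. Rescaling time, and multiplying $\Delta$ by a positive constant, we obtain

$$\dot z=u-u_*,\qquad \dot\lambda(s)=q(s|n)\,\Delta(n,u).\tag{4}$$

A *$W$-solution* is an interior solution of either model that satisfies (3). The proofs use only (3) and (4).

## III. Analyzing the fate of the resource

Write $q_i=q(\cdot|i)$ for $i=0,1$. By (C), the log-likelihood ratio $\ell=\log(q_1/q_0)$ is continuous and strictly increasing. Put

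$$F_i(\xi)=P_i(\ell\le\xi).$$

The curve $(F_1,F_0)$ is the receiver operating characteristic for telling an empty resource from a full one. The game enters through the increasing Möbius functions

$$h_i(u)=\frac{u-u_*}{|\Delta(i,u)|},\qquad i=0,1.$$

With $\Phi_i=h_i\circ F_i$, define for $a<b$

$$m_0(a,b)=\frac{\int_a^b\Phi_0(\xi)e^{\xi}d\xi}{e^b-e^a},\qquad m_1(a,b)=\frac{\int_a^b\Phi_1(\xi)e^{-\xi}d\xi}{e^{-a}-e^{-b}},$$

and set

$$\boxed{\ \Gamma=\sup_{a<b}\ \min\{-m_0(a,b),\ m_1(a,b)\}.\ }\tag{5}$$

The rescaling of time does not affect the sign of $\Gamma$.

**Theorem 1.** *Assume (G) and (C), and fix $W$.*

*(i) If $\Gamma>0$, then for every $N$ there is $\eta>0$ such that every $W$-solution with $\|\lambda(\cdot,0)\|_\infty\le N$ and $n(0)\notin[\eta,1-\eta]$ satisfies*

$$\liminf_{t\to\infty}\frac{\log n(t)}t<0,\qquad \liminf_{t\to\infty}\frac{\log[1-n(t)]}t<0.$$

*(ii) If $\Gamma<0$, the resource is permanent: there is $\eta>0$ such that every $W$-solution satisfies $\eta\le n(t)\le1-\eta$ for all large $t$.*

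The next two subsections explain the mechanism. The proof is in Appendices A–C.

### A. Oscillating ToC ($\Gamma>0$)

During a large oscillation the resource is almost always nearly empty or nearly full. Hence $\lambda\approx Aq_0-Bq_1$, where $A$ is the advantage accumulated by $L$ in scarcity and $B$ is that accumulated by $H$ in abundance. The population plays $L$ when

$$\ell(s)<\xi,\qquad \xi=\log(A/B).$$

This is the Bayes rule for payoff-weighted prior odds $A:B$. The prior is produced by the dynamics, and it moves.

In a crash $\xi$ rises from $a$ to $b$, and the resource has recovered when $m_0(a,b)=0$. In the following boom $\xi$ falls to the value $a'$ with $m_1(a',b)=0$. If some interval has $m_0<0<m_1$, a swing that covers it is followed by another that covers it. Both $A$ and $B$ then grow geometrically, and so does the amplitude of $z$.

### B. Prevention of ToC ($\Gamma<0$)

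The converse is harder. Time spent at intermediate resource levels also changes $\lambda$, which therefore need not be close to the form $Aq_0-Bq_1$.

The key fact is that such episodes can only sort the percepts in the order of their likelihood ratios. We use this to trace a hypothetical record crash backwards through an infinite chain of booms and crashes. Far enough back, either the form $Aq_0-Bq_1$ is exact in the scaling limit, or a single percept drives the oscillation. When $\Gamma<0$, both alternatives are impossible.

### C. Effect of noise

Let $\delta=F_0(0)-F_1(0)$ be the total variation distance between $P_0$ and $P_1$. The next two results are proved in Appendix D.

**Proposition.** *Fix $\theta$ and a game satisfying (G), and consider channels satisfying (C).*

*(a) If $\rho<1$, then $\Gamma<0$ for every channel.*

*(b) If $\delta$ is close enough to $1$, then $\Gamma<0$. If $\rho>1$ and $\delta$ is close enough to $0$, then $\Gamma>0$.*

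*(c) For a fixed channel, among the games $\Delta+\chi(u-u_*)$ that satisfy (G), $\Gamma$ is nondecreasing in $\chi$ and vanishes for at most one $\chi$.*

Part (c) shows that the case omitted from Theorem 1 is exceptional. Parts (a) and (b) might suggest that more information is always better. This fails in every game with $\rho>1$.

**Theorem 2.** *Assume (G) and $\rho>1$. There are finite channels $Q$ and $Q'$ satisfying (C), where $Q'$ is obtained by passing the output of $Q$ through further state-independent noise, such that*

$$\Gamma(Q)>0>\Gamma(Q').$$

This has a consequence for heritable, non-identical sensors. An interior population that uses only $Q'$ keeps the resource permanent. Its rules are randomized rules for $Q$, so Eq. (2) still applies when the pure rules of $Q$ are added. However rare these better-informed mutants are, the oscillating ToC then occurs whenever $n(0)$ is close enough to $0$ or $1$. How close depends on their frequencies.

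### D. Gaussian channel with erasure

The criterion has a closed form for the symmetric games

$$\theta=1,\qquad \Delta=1-2n+\beta(2u-1),\qquad 0<\beta<1.$$

Take the Gaussian channel of Ref. [4] with threshold $1/2$. Erase its output with probability $p_e<1$, and replace each erasure by a fair guess. Then

$$\delta=(1-p_e)\left[\frac{2\,\mathrm{erf}\big(1/(2\sqrt2\sigma)\big)}{\mathrm{erf}\big(1/(\sqrt2\sigma)\big)}-1\right].$$

**Corollary.** *In this setting $\Gamma>0$ for $\delta<\delta_c$ and $\Gamma<0$ for $\delta>\delta_c$, where*

$$\delta_c=\frac{\beta}{\big(1+\sqrt{1-\beta^2}\big)^2}.$$

*Proof.* Symmetry gives $m_1(a,b)=-m_0(-b,-a)$. One of the intervals $(a,b)$ and $(-b,-a)$ is a rightward translate of the centred interval of the same length. Since $m_0$ is nondecreasing in both arguments, $\Gamma=-\inf_{b>0}m_0(-b,b)$.

The ratio $\ell$ takes the values $\pm l$, with $l=2\operatorname{artanh}\delta$. For $b\le l$, $m_0(-b,b)$ is a positive constant, and it has a positive limit as $b\to\infty$. For $b\ge l$,

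$$2\int_{-b}^b\Phi_0e^\xi d\xi=\frac{e^b}{1+\beta}+\frac{e^{-b}}{1-\beta}-\frac{2(1-\beta\delta)}{(1+\beta\delta)(1-\beta^2)}.$$

The right side is least at $b=\operatorname{artanh}\beta$. Its minimum has the sign of $\sqrt{1-\beta^2}-(1-\beta\delta)/(1+\beta\delta)$, which is the sign of $\delta-\delta_c$. If $\delta<\delta_c$, then $\delta<\beta/(1+\sqrt{1-\beta^2})$, so the minimizer exceeds $l$. ∎

Suppose instead that players recognize an erasure and can evolve a separate response to it. Then $2F_0-1$ jumps from $\delta-p_e$ to $\delta+p_e$ at $\xi=0$. Letting $b\downarrow0$ shows that $\Gamma>0$ whenever $\delta<\beta(p_e^2-\delta^2)$.

For $\beta=3/5$, $\sigma=1/4$ and $p_e=3/4$,

$$\delta_c=5/27\approx0.185\ <\ \delta\approx0.227\ <\ \beta(p_e^2-\delta^2)\approx0.307.$$

Players who guess preserve the resource, while players who recognize erasures can lose it. A shared percept of ignorance lets three quarters of the population switch action together, and guessing breaks up that bloc.

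## IV. Conclusions

Under (G) and (C), the sign of $\Gamma$ determines whether evolving responses to noisy percepts guarantee the survival of the resource. Two observations of Ref. [4] thereby acquire counterparts for true-state payoffs: only the channel's behaviour at the two extreme states matters, and noise can be protective.

Theorem 1 does not decide the case $\Gamma=0$. It does not say that every trajectory crashes when $\Gamma>0$, nor does it describe the bounded motion when $\Gamma<0$. Non-monotone channels, costly sensors and finite populations are outside its scope.

## Appendix A: Scaling limits

Below, $c$ and $C$ denote positive constants that may change from line to line. Exchanging $L\leftrightarrow H$, $n\leftrightarrow1-n$ and $s\leftrightarrow-s$ preserves the hypotheses and $\Gamma$. We use this symmetry to omit mirror-image arguments.

Fix $z_0>0$ such that $\Delta\ge c$ for $z\le-z_0$ and $\Delta\le-c$ for $z\ge z_0$. Every solution visits $[-z_0,z_0]$ at arbitrarily late times. Indeed, remaining below $-z_0$ would force $\lambda\to\infty$ uniformly, hence $u\to1$ and $z\to\infty$.

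Call $E\subset S$ a *lower set* if it contains every percept smaller than one of its elements. The derivative of $P_n(E)$ is the covariance of $\mathbf 1_E$ and $\partial_n\log q$. For a lower set, $P_n(E)$ is therefore nonincreasing in $n$, and strictly decreasing unless it equals $0$ or $1$.

The $m_i$ are averages of nondecreasing functions, so they are nondecreasing in both arguments. Also $m_0(-\infty,b)\to h_0(1)>0$ as $b\to\infty$, and $m_1(a,\infty)\to h_1(0)<0$ as $a\to-\infty$. Hence there is $\xi_*$ such that

$$m_0(a,b)\le\tfrac12h_0(1)\Rightarrow b\le\xi_*,\qquad m_1(a,b)\ge\tfrac12h_1(0)\Rightarrow a\ge-\xi_*.\tag{6}$$

Given $W$-solutions $(z_k,\lambda_k)$, times $\tau_k$ with $z_k(\tau_k)$ bounded, and scales $R_k\to\infty$, put

$$Z_k(t)=\frac{z_k(\tau_k+R_kt)}{R_k},\quad \Lambda_k(s,t)=\frac{\lambda_k(s,\tau_k+R_kt)}{R_k},\quad U_k(t)=u_k(\tau_k+R_kt).$$

Extend $Z_k$ and $\Lambda_k$ as constants before the initial time of the solution. They are uniformly Lipschitz in $t$, and the increments $\Lambda_k(s,t)-\Lambda_k(s,0)$ are locally equicontinuous in $(s,t)$.

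Suppose that $\Lambda_k(s,0)$ converges in $[-\infty,\infty]$ for each $s$. Then a subsequence has a limit $(Z,\Lambda)$, with $Z_k$ and the increments of $\Lambda_k$ converging locally uniformly. An *excursion* is a component of $\{Z\ne0\}$. It is a *crash* if $Z<0$ and a *boom* if $Z>0$.

**Lemma 1.** *(a) On a crash starting at a finite time $t_0$,*

$$\Lambda(\cdot,t)=\Lambda(\cdot,t_0)+A(t)q_0,\qquad \frac{dZ}{dA}=h_0\big(P_0(\Lambda>0)\big)\ \text{ a.e.},$$

*where $A(t_0)=0$ and $c\le\dot A\le C$. On a boom, likewise, $\Lambda(\cdot,t)=\Lambda(\cdot,t_0)-B(t)q_1$ and $dZ/dB=h_1(P_1(\Lambda>0))$.*

*(b) Let $E$ be a lower set and $t_0$ any time. If $P_0(E)<u_*$ and $\Lambda(\cdot,t_0)\le-c$ off $E$, then for some $c'>0$ and all large $k$, $U_k\le u_*-c'$ wherever it is defined in a fixed neighbourhood of $t_0$. If $P_1(E)>u_*$ and $\Lambda(\cdot,t_0)\ge c$ on $E$, then similarly $U_k\ge u_*+c'$.*

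*Proof.* (a) Inside a crash, $n_k\to0$ locally uniformly. This gives the formula for $\Lambda$, with $A=\lim\int\Delta(0,U_k)dt$. Each $\Lambda(s,\cdot)$ therefore vanishes at most once. By Fubini's theorem, $\nu\{\Lambda(\cdot,t)=0\}=0$ for almost every $t$. At such times, (3) and dominated convergence give $U_k\to U=P_0(\Lambda>0)$. Thus $\dot A=\Delta(0,U)$ and $\dot Z=U-u_*$.

(b) For each $s\notin E$, (3) gives $x_k(s)\to0$ uniformly on a neighbourhood of $t_0$ that does not depend on $s$. By dominated convergence, $U_k\le P_{n_k}(E)+o(1)\le P_0(E)+o(1)$ there. ∎

In particular, if $\Lambda=Aq_0-Bq_1$ and $\xi=\log(A/B)$, then

$$dZ=B\,\Phi_0(\xi)e^\xi d\xi\ \text{ on a crash},\qquad dZ=-A\,\Phi_1(\xi)e^{-\xi}d\xi\ \text{ on a boom}.\tag{7}$$

On a crash $B$ is constant and $\xi$ increases. On a boom $A$ is constant and $\xi$ decreases.

## Appendix B: $\Gamma>0$ implies oscillating ToC

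Fix $a<b$ with $m_0(a,b)<0<m_1(a,b)$. Then $F_0(\xi_0)<u_*$ for some $\xi_0>a$, and $F_1(b)>u_*$. Call a state *primed with size $B$* if $z=0$ and

$$\|\lambda-(Aq_0-Bq_1)\|_\infty\le\sqrt B\quad\text{for some }A\in[0,e^aB].$$

Since $q$ is Lipschitz in $n$, the change of $\lambda$ over any time interval is

$$q_0\int_{z<0}\Delta\,dt+q_1\int_{z\ge0}\Delta\,dt+O\Big(\int e^{-|z|}dt\Big).\tag{8}$$

**Claim.** There are $B_0,c,C$ such that a solution primed with size $B\ge B_0$ is primed again within time $CB$, with size at least $e^{b-a}B$. In between, $z$ goes below $-cB$ and above $cB$.

Consider any sequence of solutions primed with sizes $B_k\to\infty$. Take a scaling limit centred at the primed times, with $R_k=B_k$. It starts from $\Lambda(\cdot,0)=e^{a'}q_0-q_1$ for some $a'\in[-\infty,a]$.

Lemma 1(b) with $E=\{\ell\le\xi_0\}$ shows that a crash begins at once. By (7), it ends at a value $b'$ with $m_0(a',b')=0$. Monotonicity and (6) give $b<b'\le\xi_*$.

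Lemma 1(b) with $E=\{\ell\le b\}$ shows that a boom follows at once. It ends at a value $a''$ with $m_1(a'',b')=0$, and $-\xi_*\le a''<a$. The final profile is

$$\Lambda=e^{b'-a''}\big(e^{a''}q_0-q_1\big),$$

to which Lemma 1(b) applies again with $E=\{\ell\le\xi_0\}$.

The duration of this turn is bounded independently of $a'$. Its depth is at least $|\int_a^b\Phi_0e^\xi d\xi|$, and its height is at least $e^b\int_a^b\Phi_1e^{-\xi}d\xi$.

Near each of the three zeros of $Z$, $\dot z_k$ has constant sign and is bounded away from zero. Elsewhere in the turn, $|z_k|\ge cB_k$. Thus $z_k$ returns to zero near the end of the turn, and the error in (8) is $O(1)$. The new coefficients given by (8) satisfy

$$B_k'/B_k\to e^{b'-a''}>e^{b-a},\qquad A_k'/B_k'\to e^{a''}<e^a.$$

Since $\sqrt{B_k}+O(1)\le\sqrt{B'_k}$, the new state is primed for large $k$. No sequence of counterexamples to the Claim can therefore exist.

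Now let $\|\lambda(\cdot,0)\|_\infty\le N$ and let $z(0)$ be large. While $z\ge z_0$, $\lambda$ decreases at rate at least $c$. So $u\le u_*/2$ after a time depending only on $N$ and $W$. When $z$ reaches $z_0$, we have $\lambda\le N-c(z(0)-z_0)$, and therefore $u\le u_*/2$ persists until $z=0$.

By (8), at that moment $\lambda=-Bq_1+O(1)$, where $B\to\infty$ as $z(0)\to\infty$. The state is primed, and the Claim applies repeatedly. The sizes $B_j$ grow at least geometrically, so turn $j$ ends by time $CB_j$. During it $z$ passes both $-cB_j$ and $cB_j$. This proves Theorem 1(i), the case of very negative $z(0)$ being symmetric. ∎

## Appendix C: $\Gamma<0$ implies permanence

For a solution, put $N=\|\lambda(\cdot,0)\|_\infty+|z(0)|$ and

$$y(s,t)=\frac{\lambda(s,t)}{q(s|n_*)},\qquad K(t)=\int_0^t(n_*-n)\Delta(n,u_*)\,dt'.$$

By (G), the integrand is positive except at $n=n_*$. Since $n(t)$ is Lipschitz, either $K\to\infty$ or $n\to n_*$.

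**Lemma 2 (sorting).** *For $s<s'$ there is $c(s,s')>0$, independent of the solution, such that*

$$c(s,s')K(t)-C(N+|z(t)|)\le y(s,t)-y(s',t)\le C\big(K(t)+N+|z(t)|\big).$$

*Proof.* The difference has derivative $f(n)\Delta(n,u)$, where

$$f(n)=\frac{q(s|n)}{q(s|n_*)}-\frac{q(s'|n)}{q(s'|n_*)}.$$

By (C) and compactness, $c(s,s')\le f(n)/(n_*-n)\le C$. Since $\Delta$ is affine in $u$,

$$\Delta(n,u)=\Delta(n,u_*)+\partial_u\Delta(n)\,\dot z.$$

The first term contributes between $c(s,s')K$ and $CK$. The second contributes the integral of a bounded function of $z$ from $z(0)$ to $z(t)$. ∎

### 1. A limit of record excursions

Suppose that Theorem 1(ii) fails. We choose solutions, scales and times $t_k^-<t_k^+$ in one of two ways.

- If some solution has unbounded $z$, use it for every $k$. Let $t_k^-$ be a fixed time with $|z|\le z_0$. Choose $t_k^+$ with $R_k=|z(t_k^+)|=\max_{[0,t_k^+]}|z|\to\infty$.
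- Otherwise there are solutions with finite $R_k=\limsup_t|z_k(t)|\to\infty$. For large $k$ they have $K_k(t)\to\infty$. Choose $t_k^-$ with $|z_k(t_k^-)|\le z_0$, so late that $|z_k|\le2R_k$ and $K_k\ge k(N_k+R_k)$ on $[t_k^--kR_k,\infty)$. Choose $t_k^+\ge t_k^-+kR_k$ with $|z_k(t_k^+)|\ge R_k/2$.

Let $\tau_k\in[t_k^-,t_k^+]$ be any times with $|z_k(\tau_k)|\le z_0$. By Lemma 2,

$$\liminf_k\,[y_k(s,\tau_k)-y_k(s',\tau_k)]/R_k\ge0\qquad(s<s').$$

Helly's selection argument needs only this limiting monotonicity. It gives a subsequence on which $\Lambda_k(\cdot,0)$ converges pointwise in $[-\infty,\infty]$, and hence a scaling limit. We may also assume that

$$T=\lim\tau_k/R_k,\qquad \kappa(t)=\lim K_k(\tau_k+R_kt)/R_k$$

exist in $[0,\infty]$. Put $Y=\Lambda/q(\cdot|n_*)$. The construction and Lemma 2 give two properties.

**(P1)** $|Z|\le2$ on $(-\infty,0]$. If $T<\infty$, which happens only in the first construction, then $Z$ and $\Lambda$ vanish for $t\le-T$.

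**(P2)** At each zero $t\le0$ of $Z$, the function $Y(\cdot,t)$ is nonincreasing. It is constant if $\kappa(t)=0$. It has at most one zero if $\kappa(t)>0$. It is finite at no more than one point if $\kappa(t)=\infty$.

The next lemma excludes a slow drift towards the boundary.

**Lemma 3.** *Let $t_k\in[t_k^-,t_k^+]$ satisfy $|z_k(t_k)|\to\infty$, and let $\tau_k$ be the last earlier time with $|z_k|\le z_0$. Then $t_k-\tau_k=O(R_k)$.*

*Proof.* Suppose that $(t_k-\tau_k)/R_k\to\infty$ and $z_k(t_k)<0$ along a subsequence. Take a limit centred at $\tau_k$, and let $E$ be the lower set $\{\Lambda(\cdot,0)>-\infty\}$. Fix a large $M$. The constants $c$ below do not depend on $M$.

Suppose first that $P_0(E)>u_*$. On $[\tau_k,t_k]$, $\lambda_k$ increases at rate at least $c$. For each $s\in E$, it therefore tends to $+\infty$ uniformly on $[t_k-MR_k,t_k]$. On that window $u_k\ge P_{n_k}(E)-o(1)$, so $\dot z_k\ge c$ whenever $z_k$ is below a fixed negative level. Following the solution backwards from $t_k$ gives $z_k(t_k-MR_k)\le-cMR_k$.

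Suppose instead that $P_0(E)\le u_*$. Then $\Lambda$ is infinite somewhere, so $T=\infty$ by (P1). Strict monotonicity of $P_n(E)$, or $P_0(E)=0$, gives $P_n(E)\le u_*-2c$ for $z\ge-z_0$. On $[\tau_k-MR_k,\tau_k]$ we have $u_k\le P_{n_k}(E)+o(1)$. Following the solution backwards from $z_k(\tau_k)=-z_0$ gives $z_k(\tau_k-MR_k)\ge cMR_k-z_0$.

For large $M$, both conclusions contradict $|z_k|\le2R_k$. ∎

From now on, centre the limit at the last visit to $[-z_0,z_0]$ before $t_k^+$. By Lemma 3, $Z$ has an excursion containing the finite time $t^+=\lim(t_k^+-\tau_k)/R_k$. Properties (P1) and (P2) hold up to $t^+$, for the same reasons as before. Lemma 3 also shows that this excursion, and each earlier one, starts at a finite time.

### 2. Every excursion has a predecessor

Let a crash start at $t_0<t^+$. By Lemma 1(a), there is $A>0$ with

$$P_0\big(\Lambda(\cdot,t_0)+Aq_0>0\big)<u_*.$$

For small $c$, the lower set $E=\{Y(\cdot,t_0)>-c\}$ therefore has $P_0(E)<u_*$. In particular $\Lambda(\cdot,t_0)\not\equiv0$, so $t_0>-T$. By Lemma 1(b), $Z$ decreases strictly through $t_0$. Thus a boom ends exactly where the crash begins. Symmetrically, a crash ends where each boom begins.

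We obtain zeros $\zeta_0>\zeta_1>\cdots$ of $Z$ that separate alternating crashes and booms. Let $\zeta=\lim\zeta_j\ge-\infty$. There are two cases.

### 3. The case $\zeta>-\infty$ and $\kappa(\zeta)=0$

By (P2), $Y(\cdot,\zeta)$ is constant. The constant is zero. Otherwise all players would take the same action at times near $\zeta$, and $Z$ would be monotone there. Summing Lemma 1(a) over the excursions gives $\Lambda=A(t)q_0-B(t)q_1$ on $(\zeta,\zeta_0]$, with $A,B>0$.

By (7), $\xi$ sweeps an interval with $m_0=0$ in each crash and an interval with $m_1=0$ in each boom. Suppose that a crash from $a$ to $b$ is followed by a boom from $b$ to $a'\le a$. Then

$$m_1(a,b)\ge m_1(a',b)=0=m_0(a,b),$$

contrary to $\Gamma<0$. The same argument applies to a boom followed by a crash.

The swept intervals are therefore nested, and they expand backwards in time. By (6), they converge to a bounded nondegenerate interval. On it $m_0=m_1=0$, again contrary to $\Gamma<0$.

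### 4. The remaining case

Now either $\zeta$ is finite and $\kappa(\zeta)>0$, or $\zeta=-\infty$. In the latter event $\kappa\equiv\infty$, because a finite $\kappa\ge0$ increases at a rate bounded below on excursions.

In both events, (P2) gives a percept $\bar s$ such that, as $t\downarrow\zeta$, $\Lambda(s,t)$ is eventually positive for each $s<\bar s$ and eventually negative for each $s>\bar s$. With $w(t)=\Lambda(\bar s,t)$, dominated convergence gives

$$P_i(\Lambda>0)=P_i(s<\bar s)+P_i(\{\bar s\})\mathbf 1\{w>0\}+o(1).\tag{9}$$

The error is identically zero if $\zeta=-\infty$.

Put $\bar\xi=\ell(\bar s)$ and $D_i(\varphi)=(1-\varphi)\Phi_i(\bar\xi-)+\varphi\,\Phi_i(\bar\xi)$. Shrinking the intervals in (5) to $\bar\xi$ gives

$$\min\{-D_0(\varphi),D_1(\varphi)\}\le\Gamma\qquad(0\le\varphi\le1).\tag{10}$$

For a crash near $\zeta$, let $\varphi$ be the fraction of its increment of $A$ during which $w>0$. For a boom, define $\varphi'$ in the same way using $B$. Each excursion returns to zero, so Lemma 1(a) and (9) give $D_0(\varphi)=o(1)$ and $D_1(\varphi')=o(1)$. Then (10) forces $D_1(\varphi)\le\Gamma<0$. Consequently

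$$\varphi'\ge\varphi+c\tag{11}$$

for every crash and every boom sufficiently near $\zeta$.

In particular $\varphi<1$ and $\varphi'>0$. So $w$ is negative at the start of each such crash and positive at the start of each such boom, and it is finite.

Let $V$ and $V'$ be the lengths of the ranges swept by $w$ in an adjacent crash and boom. If the crash comes first, the ranges share their upper endpoint, so $\varphi V=\varphi'V'$. If the boom comes first, they share their lower endpoint, so $(1-\varphi')V'=(1-\varphi)V$. By (11), the earlier length is in both cases at least $1+c$ times the later one. The lengths therefore tend to infinity backwards in time.

If $\zeta$ is finite, this contradicts the Lipschitz continuity of $w$. If $\zeta=-\infty$, then (9) is exact, and $D_0(0)<0$ because crashes occur. A crash has depth $|D_0(0)|(1-\varphi)V/q_0(\bar s)\ge cV$, which contradicts $|Z|\le2$. This proves Theorem 1(ii). ∎

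## Appendix D: Dependence of $\Gamma$ on the channel

Write $\langle\cdot\rangle$ for the uniform average on $[a,b]$ and $\langle\cdot\rangle_\pm$ for the averages with weights $e^{\pm\xi}$. For nondecreasing $f$, Chebyshev's integral inequality gives $\langle f\rangle_+\ge\langle f\rangle\ge\langle f\rangle_-$.

We have $dF_1=e^\xi dF_0$. After linear interpolation across jumps, $F_0-F_1$ is therefore a concave function of either $F_i$. It vanishes at $0$ and $1$ and has maximum $\delta$. Hence

$$F_0-F_1\ge\delta\min\{F_i,1-F_i\},\qquad i=0,1.\tag{12}$$

**Proof of the Proposition.** (a) The Möbius function $J(u)=\Delta(0,u)/|\Delta(1,u)|$ has $J(1)/J(0)=\rho<1$, so it is strictly decreasing. Since $h_1=Jh_0$, we have $J(u_*)h_0>h_1$ except at $u_*$. Together with (12), this gives $J(u_*)\Phi_0-\Phi_1\ge c$. Chebyshev's inequality then gives $J(u_*)m_0-m_1\ge c$ on every interval, so $\Gamma<0$.

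(b) As $\delta\to1$, we have $F_1(0)\to0$. Also, for each fixed $\xi<0$,

$$1-F_0(\xi)\le1-F_0(0)+e^{-\xi}F_1(0)\to0.$$

If $b\le0$, then $m_1\le\Phi_1(0)\to h_1(0)<0$. If $b>0$, then $m_0\ge m_0(-\infty,0)\to h_0(1)>0$. Thus $\Gamma<0$.

As $\delta\to0$, both $F_i$ tend to the unit step at every $\xi\ne0$. The inequality $\rho>1$ says exactly that some $\varphi\in(0,1)$ satisfies

$$(1-\varphi)h_0(0)+\varphi h_0(1)<0<(1-\varphi)h_1(0)+\varphi h_1(1).\tag{13}$$

Fix a short interval with a fraction $\varphi$ to the right of zero. It has $m_0<0<m_1$ for the step, and hence for all small $\delta$.

(c) We have $\partial_\chi h_0=-h_0^2$ and $\partial_\chi h_1=h_1^2$, which gives monotonicity. Suppose that $\Gamma=0$, and take intervals with $m_0\le o(1)$ and $m_1\ge-o(1)$. They are bounded, by (6).

If $\langle\Phi_0^2\rangle\to0$ along a subsequence, (12) gives $m_1\le-c$, which is impossible. So $\langle\Phi_0^2\rangle$ is bounded away from zero, and likewise $\langle\Phi_1^2\rangle$. Any fixed increase of $\chi$ then raises both $-m_0$ and $m_1$ by a fixed positive amount, making $\Gamma>0$. ∎

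**Proof of Theorem 2.** For $0\le p<\min\{u_*,1-u_*\}$, put

$$\varphi_0(p)=\frac{-h_0(p)}{h_0(1)-h_0(p)},\qquad \varphi_1(p)=\frac{-h_1(0)}{h_1(1-p)-h_1(0)}.$$

The first has negative derivative and the second has positive derivative. By (13), $\varphi_0(0)>\varphi_1(0)$. At the right endpoint, $\varphi_0\to0$ or $\varphi_1\to1$. They therefore agree at some $p_c>0$, with a common value $\varphi_c\in(0,1)$.

Let $\mu>0$ be small. Start with a binary channel satisfying (C), with percepts $d$ (depleted) and $r$ (replete), whose error probability is $\mu^2$ at both extreme states.

To obtain $Q$, erase its output with probability $1-p$, where $p=p_c-\mu$, and keep the erasure as a percept. At $\bar\xi=0$, the functions $D_i$ in (10) have roots $\varphi_i(p)+O(\mu^2)$. Since $\varphi_0(p)-\varphi_1(p)\ge c\mu$, some $\varphi$ has $D_0(\varphi)<0<D_1(\varphi)$. Hence $\Gamma(Q)>0$.

To obtain $Q'$, send each erasure to one of two new percepts $d',r'$ with equal probability. Also send $d$ to $d'$, and $r$ to $r'$, with probability $\mu$. Condition (C) holds in the order $d<d'<r'<r$. Moreover $\ell(r')=-\ell(d')=l$, with $c\mu\le l\le C\mu$, while $\ell(r)=-\ell(d)\to\infty$ as $\mu\to0$.

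Let $f$ be the step function with values $0,\frac12,1$ and jumps at $\pm l$. On bounded sets of $\xi$, the channel $Q'$ has

$$F_0=p_c+(1-p_c)f+O(\mu),\qquad F_1=(1-p_c)f+O(\mu).$$

Write

$$h_0\big(p_c+(1-p_c)v\big)=c_0[g_0(v)-\varphi_c],\qquad h_1\big((1-p_c)v\big)=c_1[g_1(v)-\varphi_c],$$

where $c_i>0$ and the $g_i$ are increasing Möbius maps fixing $0$ and $1$. The map $g_0$ reaches $\varphi_c$ at $(u_*-p_c)/(1-p_c)$, whereas $g_1$ reaches it at the larger value $u_*/(1-p_c)$. Distinct Möbius maps agree at no more than two points, so $g_0>g_1$ on $(0,1)$.

Suppose that $\Gamma(Q')\ge0$ along a sequence $\mu\to0$. Choose intervals with $m_0\le\mu$ and $m_1\ge-\mu$. They are uniformly bounded, as in (6), because $F_0(1)\to1$ and $F_1(-1)\to0$. On them,

$$\varphi_c+O(\mu)\ge\langle g_0\circ f\rangle_+\ge\langle g_0\circ f\rangle\ge\langle g_1\circ f\rangle\ge\langle g_1\circ f\rangle_-\ge\varphi_c-O(\mu).$$

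All four averages thus equal $\varphi_c+O(\mu)$. Since $g_0(\frac12)>g_1(\frac12)$, only a fraction $O(\mu)$ of $[a,b]$ lies in $[-l,l]$. The fractions to its right and left tend to $\varphi_c$ and $1-\varphi_c$.

Hence $[a,b]$ contains $[-l,l]$, and $b-a\ge cl/\mu$ is bounded away from zero. A subsequence of the intervals converges to one with $a<0<b$. On it, $\langle\mathbf 1_{\xi>0}\rangle_+>\langle\mathbf 1_{\xi>0}\rangle$, although both sides must equal $\varphi_c$. This contradiction shows that $\Gamma(Q')<0$ for small $\mu$. ∎
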